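# Economical Flat Cluster Methods and Point Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchy on $p$ objects has fewer than $2p$ clusters. Call a method of overlapping clustering *economical* if each of its stratified clusterings has $O(p)$ distinct clusters, all levels being counted together. I prove that a consistent flat cluster method, defined on all finite sets and unaffected by isolated points, is economical if and only if, for some $k$, it makes a single cluster of every $k$-connected graph. Methods based on a graph property obey a stronger theorem. Let $\mathcal F$ be any class of graphs, each with at least three points. The graphs containing no member of $\mathcal F$ have $O(p)$ lines if and only if, for some $k$, repeatedly completing copies of members of $\mathcal F$ turns every $k$-connected graph into a complete graph. I also characterize the coarsenings of the line-connectivity and minimum-degree methods, and give examples showing that the hypotheses are needed.

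## 1. INTRODUCTION AND SUMMARY

A dissimilarity on a set $P$ of $p$ objects determines an increasing sequence of graphs with point set $P$. At each threshold, a line joins two objects whose dissimilarity does not exceed that threshold. A *flat cluster method*, in the sense of Jardine and Sibson [10], enlarges each of these graphs to the least graph containing it in a prescribed family. It reports as clusters the *cliques*, or maximal complete sets, of the enlarged graph. The distinct clusterings so obtained are the *levels* of a *stratified clustering*.

Single linkage uses the family of disjoint unions of complete graphs. Its stratified clusterings have fewer than $2p$ clusters, but a single path suffices to hold a cluster together. Jardine and Sibson's $B_k$ methods weaken this chaining by permitting overlap. The price is high: for every $k\ge2$, one level may contain $\lfloor p^2/4\rfloor$ clusters, so that the classification is about as large as the data.

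Day [6] studied three sequences of methods between these extremes. They are $\delta_k$, $\lambda_k$, and $\kappa_k$, based on minimum degree, line connectivity, and point connectivity. He showed that they are *consistent*, meaning that they treat the components of a graph independently. He also reported a preliminary count of 3208 flat cluster methods on five points. One may therefore ask whether connectivity is merely a convenient choice among many. Could an unrelated notion of coherence permit overlap and still summarize the data as briefly as a hierarchy does?

I show that connectivity cannot be avoided. Consider consistent flat cluster methods that are defined on all finite sets and are unaffected by isolated points. Such a method has $O(p)$ clusters in every stratified clustering exactly when it is coarser than some $\kappa_k$.

Earlier axiomatic work has concerned other requirements. Carlsson and Mémoli [3] and Agdur [1] characterize the methods that can be represented by a set of patterns. Culbertson et al. [5] examine how overlapping methods behave under maps between data sets.

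The closest mathematical results belong to rigidity theory. Villányi [15] proved the conjecture of Lovász and Yemini [12] that every $d(d+1)$-connected graph is generically rigid in $d$ dimensions. Garamvölgyi [7] extended the qualitative statement to all families of graph matroids in which edge splitting, of the appropriate dimension, preserves independence. Both proofs depend on a rank function and on that operation, and a general flat cluster method has neither. I borrow two devices from Villányi: deleting points with complete neighborhoods, and ordering points at random. His rank count is replaced by an amplification argument. Nearly extremal configurations are placed inside the cliques of a supposed counterexample, and the lines leaving those cliques then produce a configuration better than extremal. The theorems below do not yield the explicit bounds known for matroids.

Section 2 contains definitions and two lemmas on cliques. The characterization of economical methods is proved in Sec. 3. Section 4 treats methods based on an arbitrary graph property. There a linear bound on the number of lines in graphs avoiding the property already forces every sufficiently highly connected graph to become complete. Line connectivity and minimum degree are treated in Sec. 5. The examples in Sec. 6 mark the limits of the results.

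## 2. FLAT CLUSTER METHODS AND THEIR CLIQUES

Graphs are finite, simple, and undirected. Subgraphs need not be induced, and $\langle G|W\rangle$ denotes the subgraph of $G$ induced by $W$. A graph is *$k$-connected* if it has more than $k$ points and remains connected when fewer than $k$ are deleted. If a noncomplete graph is not $k$-connected, its point set is a union $A\cup B$ of proper subsets such that $|A\cap B|<k$ and no line joins $A\setminus B$ to $B\setminus A$. I call $(A,B)$ a *separation*. Every complete set lies in $A$ or in $B$. I shall use Mader's theorem [13] that every graph of average degree at least $4k$ has a $k$-connected subgraph.

I use the same symbol for a method and for its family of graphs. A *consistent flat cluster method* is a class $\rho$ of graphs, called *closed*, satisfying the following conditions.

(F1) The class is invariant under isomorphism and contains every complete graph.

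(F2) The intersection of two closed graphs on the same point set is closed.

(F3) Every induced subgraph of a closed graph is closed.

(F4) Every disjoint union of closed graphs is closed.

Equivalently, the closed graphs on each set of at least two points satisfy Day's conditions (I1)–(I6) for a consistent indicator family [6], and membership is unaffected by renaming points or by adding or deleting isolated points. The *closure* of $G$ is the least closed graph on the same points that contains $G$. Every automorphism of $G$ is an automorphism of its closure.

A stratified clustering is described by a chain of closed graphs on one point set. Conversely, every such chain occurs among the threshold graphs of some dissimilarity. The *clusters of a chain* are the sets that are cliques of at least one of its graphs. The method is *economical* if there is a constant $C$ such that every chain on $p$ points has at most $Cp$ clusters.

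For any class $\mathcal F$ of graphs, put

$$
\rho_{\mathcal F}=\{G:\ \text{the point set of every copy in }G\text{ of a member of }\mathcal F\text{ is complete in }G\}.
$$

This class satisfies (F1)–(F3). It also satisfies (F4) if the members of $\mathcal F$ are connected. The methods $\delta_k$, $\lambda_k$, and $\kappa_k$ arise, respectively, from the connected graphs of minimum degree at least $k$, the $k$-line-connected graphs, and the $k$-connected graphs. The method $B_k$ arises from $K_{k+2}-x$, the complete graph with one line deleted. Day's Theorem 1 gives

$$
\delta_k\subseteq\lambda_k\subseteq\kappa_k\subseteq B_k .
$$

I call $\rho$ *coarser* than $\sigma$ if $\rho\subseteq\sigma$. By (F3), $\rho\subseteq\kappa_k$ if and only if every $k$-connected member of $\rho$ is complete. This says that $\rho$ makes a single cluster of every $k$-connected graph. The corresponding statements hold for $\lambda_k$ and $\delta_k$.

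**LEMMA 1**

*Let $\rho$ satisfy (F1)–(F3), and suppose that some graph on $m\ge3$ points is not closed. Then $\rho\subseteq B_{m-2}$. In a closed graph, a point outside a clique has at most $m-3$ neighbors in it, and distinct cliques share at most $m-3$ points.*

*Proof.* Every noncomplete graph on $m$ points is an intersection of copies of $K_m-x$. Hence $K_m-x$ is not closed, and no closed graph contains it as an induced subgraph. A point $y$ outside a clique $Q$ is nonadjacent to some $z\in Q$. If $y$ had $m-2$ neighbors in $Q$, these together with $y$ and $z$ would induce $K_m-x$. The last assertion follows by taking $y$ in the second clique. ∎

A *$k$-obstruction* is a noncomplete $k$-connected closed graph in which every point of every clique has a neighbor outside that clique. The next reduction is the one used in [15].

**LEMMA 2**

*Under the hypotheses of Lemma 1, if $k\ge m$ and $\rho\not\subseteq\kappa_k$, then a $k$-obstruction exists.*

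*Proof.* Choose a noncomplete $k$-connected closed graph $G$ with as few points as possible. It has at least $k+2$ points. Suppose that the neighbors of some point $v$ form a complete set. Any path through $v$ can then be shortened to avoid it, so $G-v$ is $k$-connected. By minimality $G-v$ is complete, and so its points form a clique of $G$. But $v$ has at least $k\ge m$ neighbors in this clique, contrary to Lemma 1. Thus no neighborhood is complete, and $G$ is a $k$-obstruction. ∎

Both main proofs partition the points of an obstruction into complete sets, called *parts*. Given such a partition, choose a clique containing each part $A$. For each $v\in A$, choose a neighbor $y(v)$ outside that clique. Then

$$
y(v)\notin A,\qquad y(v)\text{ is adjacent to }v,\qquad y(v)\text{ has at most }m\text{ neighbors in }A. \tag{1}
$$

## 3. ECONOMICAL CLUSTER METHODS

That $\kappa_k$ is economical follows from a splitting argument of the kind used by Mader [13] and Matula [14]. I state it in a form that will also serve in Sec. 5.

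**LEMMA 3**

*Let each object in a collection have a nonnegative integer weight $w$ and a cost $g$, and let $M>0$. Suppose that whenever $g>M$, we have $w>k$ and there are two objects whose weights and costs satisfy*

$$
w',w''<w,\qquad w'+w''\le w+k-1,\qquad g\le g'+g''.
$$

*Then every object satisfies $g\le M\max\{1,w-k+1\}$.*

*Proof.* Use induction on $w$, and assume $g>M$. If $w',w''\ge k$, then $g\le M(w'+w''-2k+2)\le M(w-k+1)$. Otherwise one of $g',g''$ is at most $M$, and the other is at most $M(w-k)$. ∎

**THEOREM 1**

*For a consistent flat cluster method $\rho$, the following are equivalent.*

(a) *$\rho$ is economical.*

(b) *There is a constant $C$ such that every closed graph on $p$ points has at most $Cp$ cliques, and every chain of closed graphs on $p$ points has at most $Cp$ distinct members.*

(c) *$\rho\subseteq\kappa_k$ for some $k$.*

*When (c) holds, every chain on $p$ points has fewer than $2^kp$ clusters.*

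*Proof.* Suppose that (c) holds. Give a chain on $P$ the weight $p=|P|$, and let its cost be one more than its number of clusters. If $p\le k$, or if every graph of the chain is complete, the cost is at most $2^k$. Otherwise the largest noncomplete graph of the chain has a separation $(A,B)$. Each cluster other than $P$ is a cluster of the chain restricted to $A$ or of the chain restricted to $B$. Lemma 3, with $M=2^k$, gives (a) and the final assertion.

Each strict increase in a chain creates a new cluster, namely a clique containing a new line. Hence (a) implies (b).

Now suppose that (b) holds and (c) fails. The graph $K_{a,a}$ has $a^2$ cliques, so it is not closed when $a$ is large. Fix $m$ as in Lemma 1. Let $h(n)$ be the greatest number of strict increases in a chain on $n$ points, and put

$$
c=\sup_n h(n)/n.
$$

Then $1/2\le c\le C$. Choose $s$ with $h(s)\ge(c-\tfrac18)s$, and put $\varepsilon=1/(4(cs+m))$. Choose an integer $t\ge8m$ such that $(16m+1)C/t\le\varepsilon$. By Lemma 2 there is a $t^3$-obstruction $G$. Let it have $p$ points.

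*Step 1. The points of $G$ can be partitioned into at most $\varepsilon p$ complete sets.*

Call a clique large if it has at least $t$ points. We count the large cliques by sampling, in the manner of Clarkson and Shor [4]. Retain each point independently with probability $8m/t$. The number of points retained from a large clique is binomial with mean $\mu\ge8m$. By Chebyshev's inequality it exceeds $m$ with probability at least $1-4/\mu\ge\tfrac12$.

By Lemma 1, a trace with more than $m$ points is a clique of the retained graph, and distinct cliques give distinct traces of this size. The retained graph is closed, so its expected number of cliques is at most $8mCp/t$. Thus $G$ has at most $16mCp/t$ large cliques.

A point in no large clique has at least $t^3$ neighbors, and therefore lies in at least $t^2$ cliques. The cliques that are not large have total size at most $Cpt$. Hence there are at most $Cp/t$ such points. Make each of them a part by itself. Assign every other point to one large clique containing it, and let the points assigned to the same clique form a part. There are at most $(16m+1)Cp/t\le\varepsilon p$ parts.

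*Step 2. A long chain exists inside the parts.*

Let $H_0$ be the disjoint union of the complete graphs on the parts. It is a closed subgraph of $G$. In each part $A$ choose $\lfloor|A|/s\rfloor$ disjoint sets of $s$ points. Run through a longest chain on each of these sets in turn, holding the other sets fixed and leaving unused points isolated. By (F4), this gives a chain of closed subgraphs of $H_0$. Its number of strict increases is

$$
\sum_A\lfloor|A|/s\rfloor\,h(s)\ \ge\ (c-\tfrac18)p-cs\varepsilon p. \tag{2}
$$

*Step 3. The chain can be extended by nearly $p/2$ steps.*

As long as $H_{i-1}\ne G$, choose a line $x_i$ of $G$ not in $H_{i-1}$, and let $H_i$ be the closure of $H_{i-1}+x_i$. Since $G$ is closed, this process ends with $H_r=G$ for some $r$. Thus $G$ is the closure of $H_0+x_1+\dots+x_r$.

Call a point untouched if it is not an endpoint of any $x_i$. Suppose that $u$ and $v$ are untouched points of the same part $A$. Interchanging them is an automorphism of $H_0+x_1+\dots+x_r$, and hence of $G$. This automorphism fixes $y(v)$, so $y(v)$ is adjacent to $u$. By (1), $A$ has at most $m$ untouched points. Consequently

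$$
2r\ge p-m\varepsilon p. \tag{3}
$$

Joining the two chains and using (2) and (3), we obtain

$$
h(p)\ge(c-\tfrac18)p+\tfrac12p-(cs+m)\varepsilon p=(c+\tfrac18)p.
$$

This contradicts the definition of $c$. ∎

Day calls a cluster *authentic* if the method recovers it from the lines within it, and *specious* otherwise. Theorem 1 shows that, for each economical method, there is a $k$ such that no specious cluster induces a $k$-connected subgraph of the data.

## 4. METHODS BASED ON A GRAPH PROPERTY

For methods of the form $\rho_{\mathcal F}$, a much weaker hypothesis suffices. A graph is *$\mathcal F$-free* if it has no subgraph isomorphic to a member of $\mathcal F$. In the next theorem $\mathcal F$ may be infinite, and its members need not be connected.

**THEOREM 2**

*Let $\mathcal F$ be any class of graphs, each with at least three points. The following are equivalent.*

(a) *There is a constant $C$ such that every $\mathcal F$-free graph on $p$ points has at most $Cp$ lines.*

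(b) *There is a $k$ such that every noncomplete $k$-connected graph $G$ contains a copy of a member of $\mathcal F$ whose point set is not complete in $G$.*

Condition (b) says that $\rho_{\mathcal F}\subseteq\kappa_k$. Equivalently, repeatedly completing copies of members of $\mathcal F$ makes every $k$-connected graph complete.

*Proof.* Suppose that (b) holds, where we may take $k\ge2$. A graph of average degree at least $8k$ has a bipartite subgraph of average degree at least $4k$. By Mader's theorem it has a $k$-connected bipartite subgraph. This subgraph is not complete, so it contains a member of $\mathcal F$. Hence (a) holds.

Conversely, suppose that (a) holds. Let $c$ be the supremum of the ratio of lines to points over all $\mathcal F$-free graphs. Since $K_2$ is $\mathcal F$-free, $\tfrac12\le c<\infty$. Fix an $\mathcal F$-free graph $F_0$ with $s$ points and at least $(c-\tfrac18)s$ lines. Put

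$$
a=\lfloor2c\rfloor+1,\qquad m=2a,\qquad \varepsilon=\frac1{4m(s+4m)},\qquad t=m^2+\frac m\varepsilon,\qquad k=4^t.
$$

The graph $K_{a,a}$ has ratio $a/2>c$, so it contains a member of $\mathcal F$. It has no complete set of three points, and is therefore not in $\rho_{\mathcal F}$. Thus Lemmas 1 and 2 apply with this $m$.

Suppose that (b) fails for this $k$. Let $G$ be a $k$-obstruction for $\rho_{\mathcal F}$, with point set $P$ and $|P|=p$. We shall construct an $\mathcal F$-free spanning subgraph of $G$ with more than $cp$ lines.

*Step 1. No member of $\mathcal F$ contained in $G$ has a point of degree at most one.*

Suppose that $H$ is such a member and $v$ such a point. The points of $H$ lie in a clique $Q$. Choose $u\in Q$, a neighbor $y\notin Q$ of $u$, and a point $z\in Q$ nonadjacent to $y$. Embed $H$ again by sending $v$ to $y$, its neighbor (if it has one) to $u$, another point to $z$, and the remaining points to unused points of $Q$. This is possible because $H$ has at least three and at most $|Q|$ points. The new copy contains the nonadjacent points $y$ and $z$, although $G$ is closed.

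*Step 2. The points of $G$ can be partitioned into at most $\varepsilon p$ complete sets.*

For $v\in W\subseteq P$, let $\beta_W(v)$ be the size of a largest independent set of neighbors of $v$ in $W$. I claim that

$$
\sum_{v\in W}\beta_W(v)\le2c|W|. \tag{4}
$$

Choose such a largest set $I_v$ for each $v$, and order $W$ at random. Form a graph on $W$ by joining each $v$ to the points of $I_v$ that precede it. The expected number of lines is half the sum in (4).

This graph is always $\mathcal F$-free. Indeed, the points of a member $H$ contained in it would be complete in $G$. If $v$ were the last of them, all its neighbors in $H$ would lie in the independent set $I_v$. Thus $v$ would have degree at most one in $H$, contrary to Step 1. This proves (4).

By (4), every nonempty $W$ contains a point with $\beta_W(v)<a$. Removing such points successively and reversing the order of removal, we order $P$ so that no point has $a$ independent neighbors preceding it.

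Suppose that a point $v$ lies in distinct cliques $Q_1,\dots,Q_a$, each having at least $m^2$ points before $v$. Choose successively points $u_i\in Q_i$ that precede $v$, belong to no other $Q_j$, and are adjacent to none of $u_1,\dots,u_{i-1}$. By Lemma 1 the last two requirements exclude at most $2(a-1)m<m^2$ points of $Q_i$, so the choices are possible. They give $a$ independent neighbors preceding $v$, a contradiction. Counting the points of each clique after its first $m^2$, we conclude that

$$
\sum_Q\max\{0,|Q|-m^2\}\le ap.
$$

Hence at most $ap/(t-m^2)$ cliques have $t$ or more points.

Let $v$ lie in none of these cliques. It has at least $4^t$ neighbors, and they include no complete set of $t$ points. Ramsey's theorem gives $\beta_P(v)\ge t$. By (4), there are at most $ap/t$ such points. Forming parts as in Step 1 of Theorem 1, we obtain at most $2ap/(t-m^2)=\varepsilon p$ parts. Fix points $y(v)$ satisfying (1).

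*Step 3. No disconnected member of $\mathcal F$ contained in $G$ has a component with at most $s$ points.*

We first show that at least two cliques have $s+m$ or more points. Suppose otherwise, and let $R$ be a largest clique. Every part not contained in $R$ has fewer than $s+m$ points, so $p-|R|\le(s+m)\varepsilon p$. Each point of $R$ has a neighbor outside $R$, so Lemma 1 gives $|R|\le m(p-|R|)$. Hence

$$
p\le(m+1)(s+m)\varepsilon p<p,
$$

which is impossible.

Now suppose that $H$ is a member of the kind described, with its points in a clique $Q$. Choose another clique $Q'$ with at least $s+m$ points. Then $|Q'\setminus Q|\ge s$. Choose $y\in Q'\setminus Q$ and a point $z\in Q$ nonadjacent to $y$. Embed the small component of $H$ in $Q'\setminus Q$ so as to cover $y$, and embed the rest of $H$ in $Q$ so as to cover $z$. This copy again contradicts the fact that $G$ is closed.

*Step 4. Construction of a dense subgraph.*

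Call a pair $\{u,v\}$ within a part $A$ *bad* if $u$ is adjacent to $y(v)$ or $v$ is adjacent to $y(u)$. By (1), $A$ has at most $m|A|$ bad pairs.

Place $\lfloor|A|/s\rfloor$ disjoint copies of $F_0$ in $A$, using a uniformly random permutation of $A$. Together they have at least $(c-\tfrac18)|A|-cs$ lines and at most $c|A|$ lines. If $|A|\ge2$, each line falls on a bad pair with probability at most $2m/(|A|-1)$. Some placement therefore has at most $4cm$ lines on bad pairs. Choose such a placement and discard those lines. Call the lines remaining in the various parts *inner lines*.

Next consider the $p$ arcs $v\to y(v)$. Every point has exactly one outgoing arc, so the directed cycles are disjoint, and each has length at least two. Delete one arc from each cycle. At least $p/2$ arcs remain. They contain no directed cycle and represent distinct lines, each joining two different parts. Call these *outer lines*.

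Let $F$ be the spanning subgraph of $G$ formed by the inner and outer lines. Since $c\le m$, its number of lines is at least

$$
(c-\tfrac18)p-c(s+4m)\varepsilon p+\tfrac12p\ \ge\ (c+\tfrac18)p. \tag{5}
$$

*Step 5. The graph $F$ is $\mathcal F$-free.*

Suppose that $F$ contains a member $H$ of $\mathcal F$. The points of $H$ form a complete set of $G$.

If $H$ has an outer line, follow its arcs backward to find an arc $v\to y(v)$ of $H$ such that no arc of $H$ enters $v$. No inner line $\{u,v\}$ belongs to $H$, since $u$ would then be adjacent to $y(v)$ in $G$ and the pair would be bad. Thus $v$ has degree one in $H$, contrary to Step 1.

Hence $H$ has only inner lines. It has no isolated points, so each of its components lies in a copy of $F_0$. By Step 3, $H$ is connected. It is therefore a subgraph of $F_0$, which is $\mathcal F$-free.

This contradiction shows that $F$ is $\mathcal F$-free. But then (5) contradicts the definition of $c$. ∎

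The value of $k$ in this proof depends only on $c$ and on the order $s$ of one nearly extremal graph. For cluster methods, the theorem shows that either half of condition (b) in Theorem 1 is sufficient.

**THEOREM 3**

*Let $\mathcal F$ be a class of connected graphs, each with at least three points. The following are equivalent for the method $\rho_{\mathcal F}$.*

(a) *The method is economical.*

(b) *Its stratified clusterings have $O(p)$ levels.*

(c) *Each level has $O(p)$ clusters.*

(d) *The $\mathcal F$-free graphs on $p$ points have $O(p)$ lines.*

(e) *The method is coarser than some $\kappa_k$.*

*Proof.* By Theorem 1, (e) implies (a), and (a) implies both (b) and (c). Theorem 2 shows that (d) implies (e).

Let $F$ be an $\mathcal F$-free graph with $q$ lines. All its spanning subgraphs are closed. Adding its lines one at a time gives $q+1$ levels, so (b) implies (d). Also, $F$ has a bipartite spanning subgraph with at least $q/2$ lines, each of which is a clique of that subgraph. Thus (c) implies (d). ∎

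Theorem 2 also converts statements about subgraphs into statements about whole graphs. Let $\mathcal P$ be an isomorphism-invariant class of graphs, each with at least three points, that contains all sufficiently large complete graphs. Call $\mathcal P$ *substitutive* if it satisfies the following condition: whenever $H\in\mathcal P$ is a subgraph of $G$, and completing the point set of $H$ turns $G$ into a member of $\mathcal P$, the graph $G$ is itself in $\mathcal P$.

**COROLLARY**

*For a substitutive class $\mathcal P$, the following are equivalent.*

(a) *Every sufficiently highly connected graph is in $\mathcal P$.*

(b) *Every sufficiently highly connected bipartite graph without cycles of length four is in $\mathcal P$.*

(c) *Every graph of sufficiently large average degree has a subgraph in $\mathcal P$.*

*Proof.* Clearly (a) implies (b). Kühn and Osthus [11] proved that, for every $d$, a graph of sufficiently large average degree has a subgraph of average degree at least $d$ without cycles of length four. Passing to a bipartite subgraph and applying Mader's theorem shows that (b) implies (c).

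Suppose that (c) holds. Take $k$ from Theorem 2 with $\mathcal F=\mathcal P$, and increase it so that all complete graphs with more than $k$ points are in $\mathcal P$. If some $k$-connected graph is outside $\mathcal P$, choose one, $G$, with as many lines as possible on its point set. It is not complete. Hence it contains some $H\in\mathcal P$ whose completion adds a line. The resulting graph is in $\mathcal P$ by maximality, and so $G\in\mathcal P$, a contradiction. ∎

Generic rigidity in a fixed dimension is substitutive, as is possession of a $j$-connected orientation. For these two properties (a) is already known through matroid arguments [15, 9]. The passage from (a) to (c) is the familiar one; for global rigidity it appears in [8]. The corollary supplies the reverse passage for every substitutive property.

## 5. LINE CONNECTIVITY AND MINIMUM DEGREE

Day's other two sequences are distinguished by how well their large clusters are isolated. In this section a clique is *large* if it has at least $t$ points.

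**THEOREM 4**

*Let $\rho$ be a consistent flat cluster method.*

(a) *The method is coarser than some $\lambda_j$ if and only if it is economical and, for some $t$, the large cliques of every closed graph are pairwise disjoint.*

(b) *The method is coarser than some $\delta_j$ if and only if it is economical and, for some $t$, every closed graph has the following properties: its large cliques are pairwise disjoint, no line joins two of them, and no point outside them has neighbors in $t$ of them.*

*Proof.* For necessity, use Theorem 1 and take $t=j+1$. Two intersecting large cliques form a $j$-line-connected subgraph. Each configuration excluded in (b) forms a connected subgraph of minimum degree at least $j$. The point set of such a subgraph would have to be complete, which is impossible when it contains distinct cliques.

For sufficiency, Theorem 1 gives $\rho\subseteq\kappa_k$ for some $k$. The conditions persist when $t$ is increased, so assume $t>k$. In a closed graph, a point outside a large clique then has fewer than $k$ neighbors in it.

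(a) Let $G$ be closed. Partition its points into $N$ parts, namely the large cliques and the remaining single points. Two large cliques cannot be joined by $k$ disjoint lines, since their union would be $k$-connected. By König's theorem, fewer than $k$ points cover the lines between them. It follows that at most $k^2$ lines join any two parts.

Give each set $W$ of points the weight

$$
w(W)=\sum_X\min\{|X\cap W|,k\},
$$

where $X$ ranges over the parts. Let its cost be the number of pairs of parts joined by a line of $\langle G|W\rangle$. If $w(W)\le k$, the cost is at most $t^2$. The same bound holds when $W$ is complete, since then $W$ has fewer than $t$ points or lies in one part.

Otherwise $\langle G|W\rangle$ has a separation $(A,B)$, and the cost of $W$ is at most the sum of the costs of $A$ and $B$. Each set $X\cap W$ lies in $A$ or in $B$, so

$$
w(A)+w(B)\le w(W)+k-1.
$$

A part $X$ meeting $A\setminus B$ satisfies $|X\cap B|<\min\{|X\cap W|,k\}$. Hence $w(B)<w(W)$, and likewise $w(A)<w(W)$.

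By Lemma 3, at most $t^2kN$ pairs of parts are joined. Thus at most $t^2k^3N$ lines run between parts. If $G$ is $j$-line-connected and $N\ge2$, at least $jN/2$ lines do so. For $j>2t^2k^3$ we must therefore have $N=1$, and $G$ is complete.

(b) Let $G$ be closed and connected, with minimum degree at least $(k+4)t$. Let $U$ be the set of points in no large clique. Each point of $U$ has fewer than $kt$ neighbors outside $U$. If $U$ were nonempty, Mader's theorem would give a $t$-connected subgraph within $U$. Its points would form a complete set of size greater than $t$, which is impossible. Hence $G$ is a disjoint union of large cliques with no lines between them. Being connected, it is complete. ∎

Table 1 collects these results with Lemma 1. Each of the four sequences considered by Day is thus identified by a condition on the clusterings that a method produces.

**TABLE 1.** Characterizations for Consistent Flat Cluster Methods

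| For some $k$, the method is coarser than | Necessary and sufficient condition |
|---|---|
| $B_k$ | Some graph is not closed |
| $\kappa_k$ | The method is economical |
| $\lambda_k$ | It is economical, and large clusters at each level are disjoint |
| $\delta_k$ | It is economical, and large clusters are isolated as in Theorem 4(b) |

## 6. LIMITS OF THE CHARACTERIZATION

The first example shows that, for general methods, a linear bound on the number of levels is not sufficient.

*Example 1.* Let a graph be closed if each of its components is complete or complete bipartite. Conditions (F1), (F3), and (F4) are immediate. Condition (F2) holds because the intersection of two complete bipartite graphs on the same points is a disjoint union of complete bipartite graphs and isolated points. Along a chain, the number of components plus the number of bipartite components strictly decreases. Hence there are at most $2p$ levels. Nevertheless $K_{k,k}$ is closed for every $k$.

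The remaining examples use a construction of Lovász and Yemini [12]. For $k\ge3$, take a $k$-regular $k$-connected graph of girth greater than $k$. Such graphs exist: a large random $k$-regular graph is $k$-connected with probability tending to one, and has this girth with probability bounded away from zero [2]. Replace each point by a complete graph on $k$ points, attaching one of the original lines at each new point. Call the resulting graph $T_k$, and call the original lines its *links*.

Deleting fewer than $k$ points from $T_k$ leaves each of these complete graphs nonempty and destroys fewer than $k$ links. Hence $T_k$ is $k$-connected. It is not complete, and every cycle using a link has length greater than $k$.

Say that a graph has *type $k$* if it satisfies two conditions. First, every induced subgraph on at most $k$ points belongs to $\lambda_2$. Second, its points can be partitioned into parts of size at most $k$ so that the lines between parts, again called links, are pairwise disjoint. The graph $T_k$ has type $k$. Type is inherited by induced subgraphs. The intersection of graphs of types $k\le k'$ has type $k$, as one sees by using the partition of the first graph.

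In a graph of type $k$, every clique either is a link or lies in a part. Also, since $\lambda_2\subseteq\kappa_2$, a chain in $\lambda_2$ on $n$ points has fewer than $4n$ clusters.

*Example 2.* Let a graph be closed if each of its components has some type. The preceding observations give (F1)–(F4), and show that every closed graph on $p$ points has fewer than $5p$ cliques. Every $T_k$ is closed. Thus, for general methods, a linear bound on the clusters at each level is not sufficient either.

*Example 3.* Choose $3\le k_1<k_2<\cdots$ so that $k_{i+1}$ is at least the order $n_i$ of $T_{k_i}$. Let $\rho$ consist of $\lambda_2$ together with, for every $i$, the graphs of type $k_i$ on at most $n_i$ points. A member on $p$ points that is outside $\lambda_2$ must have $k_i<p\le n_i$, and this determines $i$. Intersection with a member of $\lambda_2$ preserves type. Hence $\rho$ satisfies (F1)–(F3).

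Consider a chain on $p$ points. Its members in $\lambda_2$ contribute fewer than $4p$ clusters. If it has other members, fix a partition of type $k_i$ for the largest of them. All these other members restrict to graphs in $\lambda_2$ on each part. They therefore contribute fewer than $4p$ clusters within parts, and at most $p/2$ links. Every chain thus has fewer than $9p$ clusters, although every $T_{k_i}$ is closed. The consistency condition (F4) cannot be omitted from Theorem 1.

*Example 4.* Let $\mathcal F_k$ consist of the 2-line-connected graphs, on at least three points, that have no copy in $T_k$ using a link. Then $T_k\in\rho_{\mathcal F_k}$. Every cycle of length at most $k$ belongs to $\mathcal F_k$.

Let $F$ be an $\mathcal F_k$-free graph on $p$ points, and delete its bridges. Each nontrivial remaining component has a copy in $T_k$. This copy is a forest within each part, since $F$ has no cycle of length at most $k$. A component on $n$ points is therefore the union of a forest and a matching, and has at most $3n/2-1$ lines. This bound also holds for $n=1$. There are fewer bridges than components, so $F$ has fewer than $3p/2$ lines.

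Thus condition (a) of Theorem 2 holds for every $\mathcal F_k$ with $C=3/2$, while the connectivity required in (b) exceeds $k$. The connectivity in Theorem 2 cannot be bounded in terms of $C$ alone.
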